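# The Exact Price of Local Differential Privacy in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Tan studied Bayesian optimization in which every reward passes through a locally differentially private (LDP) curator. We determine how far their regret bounds can be improved, including the leading constant. Let the noise be bounded by $R$, and let the kernel be any non-constant continuous kernel whose information gain is $O(T^\beta)$ for some $\beta<1$. We prove that the minimax regret under $\epsilon$-LDP equals, up to a factor $1+o(1)$, the non-private minimax regret under Gaussian noise of standard deviation $R\coth(\epsilon/2)$. In terms of regret per round, $T$ private users are worth exactly $T\tanh^2(\epsilon/2)$ non-private users. The lower bound covers adaptively chosen curators, while a fixed curator comes arbitrarily close to it. We also find the exact constants for $(\epsilon,\delta)$-LDP and for the Laplace curator of Zhou and Tan.

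## 1 Introduction

In Bayesian optimization (BO), a learner searches for the maximum of a function $f$ in a reproducing kernel Hilbert space (RKHS), using noisy evaluations. When the evaluations come from people, each person may randomize the reward before reporting it. Zhou and Tan [25] formulated this problem under local differential privacy. They added Laplace noise to each reward and gave three algorithms with regret $\tilde O(\gamma_T\sqrt T/\epsilon)$, where $\gamma_T$ is the information gain. They also proved lower bounds for the squared exponential and Matérn kernels.

The non-private minimax regret is now known to be of order $\sqrt{T\gamma_T}$, up to logarithms, for a wide class of kernels [7, 19]. Feeding a bounded private reward to an optimal algorithm therefore gives $\tilde O(\sqrt{T\gamma_T}/\epsilon)$ for $\epsilon\le1$. Bounds of this precision cannot say how many more users privacy requires, or whether one curator is better than another. Computing both minimax regrets exactly looks difficult: for the squared exponential kernel, the non-private bounds in [19] differ by a factor $\sqrt{\ln T}$.

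We compare the two problems without solving either, by showing that each can simulate the other with a vanishing relative loss.

**Contributions.** (i) We prove a lower bound with the sharp constant for every learner and every adaptive choice of $(\epsilon,\delta)$-LDP curators. (ii) We match it with fixed curators that do not depend on the kernel, the horizon or the action. Thus a private user is worth exactly $\delta+(1-\delta)\tanh^2(\epsilon/2)$ of a non-private one. (iii) We determine the best regret attainable with the Laplace curator of [25]. For small $\epsilon$, that curator needs about $(1+B/R)^2$ times as many users as necessary, where $B$ bounds the norm of $f$. (iv) We show that forcing a learner to repeat each action polylogarithmically many times changes the minimax regret only by a factor $1+o(1)$. Both the lower and the upper bounds rest on this fact.

### 1.1 Related Work

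LDP multi-armed bandits are studied in [2, 21, 24], and non-private lower bounds for BO are proved in [19, 22]. The minimax results in these works hold up to constant or logarithmic factors. Exact constants under LDP are known for parametric estimation [23]. Gaussian limits are known for nonparametric regression with non-adaptive designs [5, 10] and for bandits with a fixed number of arms [1, 14]. Those limits do not cover BO, where the design is adaptive and a learner may never play the same point twice.

Several of our tools are borrowed. The reduction of a private mechanism on two inputs to randomized response is from [13]. Our curator combines the one-bit estimator of [9], the square wave mechanism of [17], and the use of residues in [12, 16]. The proof of Theorem 2 draws on online row sampling [8] and the splitting of Gaussian observations [15]. Repeated actions were studied at the level of rates in [6]. We also use Bernoulli factories [11, 20], random walks that change the bias of a coin as in [3], the signed kernel method of [18], and the Poisson product estimator of [4].

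## 2 Problem Statement and Preliminaries

In round $t\le T$, a randomized learner uses the past responses to choose an action $x_t\in\mathcal D$ and a curator $Q_t$. The reward is $y_t=f(x_t)+\eta_t$, and the learner sees only the response $\bar y_t\sim Q_t(\cdot\mid y_t)$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{\mathcal D}f-f(x_t)\Big).$$

**Definition 1.** A curator is a Markov kernel $Q$ from the reward range $[-B-R,B+R]$ to a standard Borel space. For $\epsilon>0$ and $\delta\in[0,1]$, it is $(\epsilon,\delta)$-LDP if $Q(E\mid y)\le e^\epsilon Q(E\mid y')+\delta$ for all $y,y'$ and all events $E$.

The Laplace curator CTL of [25] returns $y+L$, where $L$ is Laplace with scale $\mathcal L=2(B+R)/\epsilon$.

**Noise Assumptions.** As in [25], $|\eta_t|\le R$, and $\eta_t$ has mean zero given the past and the current choices. Its conditional law is otherwise arbitrary. We take $R>0$.

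**Regularity Assumptions.** The set $\mathcal D\subset\mathbb R^d$ is compact. The kernel $k$ is continuous and non-constant, with $k(x,x)\le1$ and feature map $\varphi(x)=k(x,\cdot)$. The RKHS norm of $f$ is at most $B>0$. We assume that, for some $\beta<1$,
$$\gamma_T:=\max_{x_1,\dots,x_T}\tfrac12\ln\det\big(I+[k(x_i,x_j)]_{i,j}\big)=O(T^\beta).$$
This covers the linear, squared exponential and Matérn kernels, and all finite domains.

**Minimax Regret.** Let $\mathcal R_{\epsilon,\delta}(T)$ be the minimax value of $\mathbb E R_T$ when all $(\epsilon,\delta)$-LDP curators are allowed. The worst case is over both $f$ and the noise, and the learner knows $T$. Write $\mathcal R_Q(T)$ when only the curator $Q$ is allowed. The non-private value is $\mathcal R_{\rm np}=\mathcal R_{\epsilon,1}$. Limits are taken as $T\to\infty$ with the other parameters fixed, and $\sim$ means that the ratio tends to one.

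**Gaussian Benchmark.** Let $\mathcal G_\sigma(T)$ be the minimax expected regret, over the same functions, when the learner observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Ma and Scarlett [19] prove $\mathcal G_\sigma(T)=\Omega(\sqrt{T\gamma_T/\ln T})$ for every non-constant continuous kernel on a compact domain. (Their regularizer changes $\gamma_T$ only by a constant factor.) Consequently,
$$\gamma_T\ln^aT=o(\mathcal G_\sigma(T))\quad\text{for every fixed }a.\tag{1}$$

**Lemma 1.** $\mathcal G_\sigma(T)$ is nondecreasing in $T$ and in $\sigma$. The ratio $\mathcal G_\sigma(T)/T$ is nonincreasing in $T$, and $\mathcal G_\sigma(T)/\sigma$ is nonincreasing in $\sigma$.

*Proof.* A learner can, respectively, stop early, add noise, replay uniformly chosen past actions, and divide its observations by a constant larger than one. ∎

**Lemma 2 (pilot estimate).** Fix $\rho>0$. Suppose each play of $x$ gives a conditionally unbiased estimate of $f(x)$, with an error that is bounded or is Gaussian with fixed variance. Then $O(\ln T)$ plays give a function $c:\mathcal D\to[-B,B]$ such that $\|f-c\|_\infty\le\rho$ with probability at least $1-1/T$.

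*Proof.* Take a finite $\rho/(2B)$-net of $\varphi(\mathcal D)$. By the Azuma–Hoeffding or Gaussian tail bound, $O(\ln T)$ plays estimate $f$ within $\rho/2$ at every net point. Let $c(x)$ be the estimate at the nearest net point, clipped to $[-B,B]$. ∎

A *sign* is a random variable with values in $\{-1,1\}$. Our constants are
$$\kappa=\tanh\frac\epsilon2,\qquad\omega=\delta+(1-\delta)\kappa^2,\qquad\sigma_*^2=\frac{R^2}{\omega},\qquad\sigma_{\rm L}^2=R^2+\frac{\mathcal L^2}2\big(3-e^{-2R/\mathcal L}\big).$$

## 3 Lower Bounds

Our first theorem treats both arbitrary private protocols and those that use the Laplace curator.

**Theorem 1.** Under the assumptions of Section 2,

- $\mathcal R_{\epsilon,\delta}(T)\ge(1-o(1))\,\mathcal G_{\sigma_*}(T)$;
- $\mathcal R_{\rm CTL}(T)\ge(1-o(1))\,\mathcal G_{\sigma_{\rm L}}(T)$.

**Remark 1.** Section 4 shows that both bounds are asymptotic equalities. The hard rewards in [25] grow with $T$, so the lower bounds there lie outside the bounded noise model of that paper's algorithms. Theorem 1 is proved within this model.

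*Proof Sketch of Theorem 1.* Let the reward equal $c(x)\pm r$, where $c$ is a pilot estimate and $r$ is slightly below $R$. For $\delta=0$, any private response can be generated from one sign with mean $\kappa(f(x)-c(x))/r$. A Gaussian learner can produce that sign exactly from several very noisy observations, wasting almost no Fisher information. It can therefore run any private learner. It remains to show that many noisy queries are no better than fewer precise ones, which is the next theorem. Appendix B gives the full proof. ∎

**Theorem 2.** Fix $\sigma>0$. There is a constant $C$ such that, for all large $T$ and all integers $2\le N\le\sqrt T$,
$$\mathcal G_\sigma(T)\le N\,\mathcal G_{\sigma/\sqrt N}\big(\lceil T/N\rceil\big)\le\Big(1+\frac4{\ln^2T}\Big)\mathcal G_\sigma(T)+CN\gamma_T\ln^8T.$$

**Remark 2.** The middle term is the minimax regret of a learner that plays each chosen action $N$ times, as MoMA-GP-UCB [25] does. By (1), it is asymptotic to $\mathcal G_\sigma(T)$ whenever $N$ is polylogarithmic.

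*Proof Sketch of Theorem 2.* The learner with precise observations keeps a Gaussian statistic as a reserve of information. It answers each query of the noisy learner by splitting one observation off the reserve. It actually plays the query with probability slightly above $1/N$, and also whenever the reserve is low in that direction. A log-determinant potential shows that the second kind of play is rare. Appendix A gives the full proof. ∎

## 4 Algorithms and Upper Bounds

A pilot estimate locates each reward in an interval of length about $2R$. We need a curator that is accurate on this interval without being told where it lies.

**Definition 2.** A curator is *$\sigma$-decodable* if there are $\rho>0$ and uniformly bounded functions $\psi$ and $\psi_c$, $|c|\le B$, such that the response $\bar y$ to any reward $y$ satisfies:

1. $\mathbb E\psi(\bar y)=y$;
2. $\mathbb E\psi_c(\bar y)=y-c$ and $\mathbb E\psi_c(\bar y)^2\le\sigma^2$ whenever $|y-c|\le R+\rho$.

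### 4.1 Circular and Laplace Mechanisms

Fix a slack parameter $\zeta\in(0,1/4]$, and put $r_0=B+R$ and $r_1=(1+\zeta)R$.

> **Curator 1: Convert-to-Circle (CTC).** On input $y$:
> 1. Set $j=0$ with probability $\zeta$ and $j=1$ otherwise. Let $r=r_j$.
> 2. Independently, set $g=1$ with probability $\delta$ and $g=\kappa$ otherwise.
> 3. Draw $W$ uniformly from $[-r,r]$ with probability $(1+g)/2$, and uniformly from $[r,3r]$ otherwise.
> 4. Return $(j,g,z)$, where $z=(y+W)\bmod4r$.

**Lemma 3.** CTC is $(\epsilon,\delta)$-LDP and $(1+2\zeta)\sigma_*$-decodable. CTL is $\sigma$-decodable for every $\sigma>\sigma_{\rm L}$.

The proof is in Appendix C.

### 4.2 Decode-and-Simulate Algorithm and Regret

The algorithm turns a block of private responses into one nearly Gaussian observation. Given a $\sigma$-decodable curator, set
$$N=\lceil\ln^5T\rceil,\qquad\Lambda=(1-\zeta)N,\qquad D=\sigma\sqrt{(1+3\zeta)N},\qquad\tilde\sigma=\frac{\sigma\sqrt{1+3\zeta}}{1-\zeta}.$$
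Let $\mathcal A$ be a Gaussian learner with worst-case regret at most $\mathcal G_{\tilde\sigma/\sqrt N}(\lceil T/N\rceil)+1$ for that noise level and horizon.

> **Algorithm 1: Decode-and-Simulate.** Compute a pilot estimate $c$ using $\psi$ and Lemma 2. Then repeat until $T$ rounds are used:
> 1. Get an action $x$ from $\mathcal A$, play it $N$ times, and set $a_i=\psi_{c(x)}(\bar y_i)/D$.
> 2. Draw $n\sim\mathrm{Poisson}(\Lambda)$ and form
> $$K(z)=\prod_{i\le\min(n,N)}\Big(1-a_i\frac d{dz}\Big)\frac{e^{-z^2/2}}{\sqrt{2\pi}}.$$
> 3. Draw $Z$ with density proportional to $\max(K,0)$.
> 4. Give $c(x)+DZ/\Lambda$ to $\mathcal A$ as its observation.

**Theorem 3.** If $Q$ is $\sigma$-decodable, then $\mathcal R_Q(T)\le(1+o(1))\,\mathcal G_\sigma(T)$. In particular, $\mathcal R_{\rm CTC}(T)\le(1+2\zeta+o(1))\,\mathcal G_{\sigma_*}(T)$.

*Proof Sketch of Theorem 3.* The function $K$ is affine in each $a_i$, so its expectation depends on the noise only through its mean. The Poisson number of factors makes this expectation a Gaussian density, apart from the cutoff at $N$. The negative part of $K$ has negligible mass. Hence $\mathcal A$ receives almost exactly the feedback it expects, and Theorem 2 removes the cost of the repetitions. Appendix D gives the full proof. ∎

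### 4.3 The Price of Privacy

The two corollaries below are proved in Appendix E.

**Corollary 1.** With $\omega_{\rm L}=R^2/\sigma_{\rm L}^2$,
$$\frac{\mathcal R_{\epsilon,\delta}(T)}T\sim\frac{\mathcal G_{\sigma_*}(T)}T\sim\frac{\mathcal R_{\rm np}(\lceil\omega T\rceil)}{\omega T},\qquad\frac{\mathcal R_{\rm CTL}(T)}T\sim\frac{\mathcal G_{\sigma_{\rm L}}(T)}T\sim\frac{\mathcal R_{\rm np}(\lceil\omega_{\rm L}T\rceil)}{\omega_{\rm L}T}.$$

Measured in users, the price is thus the same for every kernel. Measured in regret at a common horizon, it depends on the kernel.

**Corollary 2.** Let $P(T)=\mathcal R_{\epsilon,\delta}(T)/\mathcal R_{\rm np}(T)$.

1. Always $\limsup P(T)\le\omega^{-1/2}$. If $\mathcal D$ is finite, then $P(T)\to\omega^{-1/2}$.
2. If $\mathcal G_R(T)=T^{\alpha+o(1)}$, then
$$\exp\Big(\frac1{\ln T}\sum_{t\le T}\frac{\ln P(t)}t\Big)\longrightarrow\omega^{-(1-\alpha)}.$$

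**Remark 3.** Take $\delta=0$ and $\mathcal D=[0,1]^d$. By the known exponents [19, 22], the last limit is $\coth(\epsilon/2)$ for the squared exponential kernel. It is $\coth(\epsilon/2)^{2\nu/(2\nu+d)}$ for the Matérn kernel of smoothness $\nu$.

## 5 Numerical Comparison

The table evaluates Corollary 1 for $B=R$ and $\delta=0$. Each entry is the number of private users needed to replace one non-private user.

| $\epsilon$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Best curators, $1/\omega$ | 16.67 | 4.68 | 1.72 | 1.08 |
| Laplace curator with the best learner, $1/\omega_{\rm L}$ | 72.08 | 20.15 | 6.26 | 2.43 |

For general $B$, the ratio of the rows tends to $(1+B/R)^2$ as $\epsilon\to0$. As $\epsilon\to\infty$, the excess over one is asymptotic to $4e^{-\epsilon}$ in the first row and to $6(1+B/R)^2/\epsilon^2$ in the second.

## 6 Conclusion

For BO with bounded noise, local privacy has the same asymptotic effect as keeping a fraction $\omega$ of the users. Our upper bound calls a near-minimax Gaussian learner, and we do not claim computational efficiency. For the squared exponential and Matérn kernels, we have not shown that $P(T)$ converges without averaging.

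## Appendix A: Proof of Theorem 2

Throughout the appendices, $C$ and $c_0$ are positive constants that may change between occurrences.

The first inequality follows by averaging $N$ plays of each action. For the second, rescale so that $\sigma=1$, which only changes $B$. Set
$$\zeta=\ln^{-2}T,\qquad\lambda=\ln^{-6}T,\qquad p=\frac{1+2\zeta}N,\qquad n=\lceil T/N\rceil.$$

**Reduction to finite dimension.** Take a learner with regret at most $\mathcal G_1(T)+1$, and round its actions to a finite $T^{-2}$-net of $\varphi(\mathcal D)$. Each mean moves by at most $BT^{-2}$, so the law of the transcript moves by at most $B/T$ in total variation. The rounded learner $\mathcal A$ therefore has regret at most $\mathcal G_1(T)+O(1)$. We work in the finite-dimensional span of the net, where $f(x)=\theta^\top\varphi(x)$ at the net points and $\|\theta\|\le B$.

**The new learner.** It has $n$ plays, each with noise variance $1/N$. It maintains a matrix $V$ and a vector $Z$, starting from $V=\lambda I$ and $Z\sim\mathcal N(0,\lambda I)$. For an action $x$, write $\varphi=\varphi(x)$ and $\ell=\varphi^\top V^{-1}\varphi$, using the current $V$. There are two operations.

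- *Deposit.* Play $x$, observe $y$, and add $(N\varphi\varphi^\top,Ny\varphi)$ to $(V,Z)$.
- *Withdraw* (requires $\ell<1$). Draw a fresh $g\sim\mathcal N(0,1)$ and put $\hat y=\varphi^\top V^{-1}Z+\sqrt{1-\ell}\,g$. Subtract $(\varphi\varphi^\top,\hat y\varphi)$ from $(V,Z)$.

Both keep $V$ positive definite. When $\mathcal A$ requests $x$, the learner proceeds as follows.

1. While $N\ell>\zeta$, deposit. Call each such deposit a *refill*. The loop ends because a deposit replaces $\ell$ by $\ell/(1+N\ell)$.
2. Toss a coin and deposit with probability $p$. Then withdraw, and give $\hat y$ to $\mathcal A$.

The learner stops after $n$ plays. If $\mathcal A$ finishes first, the remaining plays are arbitrary.

We first analyze an *ideal run*, which differs only in starting from $Z\sim\mathcal N(\lambda\theta,\lambda I)$.

**The answers have the correct law.** Condition on the internal randomness of $\mathcal A$, its past answers and the past coins. These determine $V$. We claim that, conditionally, $Z\sim\mathcal N(V\theta,V)$.

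This holds at the start, and a deposit preserves it. In a withdrawal, $(\hat y,Z)$ is jointly Gaussian with
$$\mathbb E\hat y=f(x),\qquad\operatorname{Var}\hat y=\ell+(1-\ell)=1,\qquad\operatorname{Cov}(Z,\hat y)=\varphi.$$
Hence $Z-\hat y\varphi$ is independent of $\hat y$, with mean $(V-\varphi\varphi^\top)\theta$ and covariance $V-\varphi\varphi^\top$. This proves the claim and shows that $\mathcal A$ receives exact $\mathcal N(f(x),1)$ feedback.

**Refills are rare.** Let $\Phi=\ln\det(V/\lambda)$, which starts at zero. A refill increases $\Phi$ by at least $\ln(1+\zeta)$. At the start of step 2, put $\ell'=\ell/(1-\ell)$, so that $N\ell'\le2\zeta$. The expected change of $\Phi$ in that step is
$$\ln(1-\ell)+p\ln(1+N\ell')\ge-\ell'+\frac{pN\ell'}{1+N\ell'}\ge0.$$

On the other hand, $V\preceq\lambda I+\Sigma$, where $\Sigma$ is the total deposited matrix. It is a sum of at most $Nn\le2T$ terms $\varphi\varphi^\top$. Since $\lambda\le1$ and information gain is subadditive,
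$$\Phi\le\lambda^{-1}\ln\det(I+\Sigma)\le2\gamma_{2T}/\lambda\le4\gamma_T/\lambda.$$
Stop after the refill or step 2 that contains the $n$th play or the $T$th answer, whichever comes first. This stopping time is bounded, so
$$\mathbb E[\text{number of refills}]\le\frac{4\gamma_T}{\lambda\ln(1+\zeta)}=O(\gamma_T\ln^8T).$$

**Regret of the ideal run.** Each coin is independent of the action requested. The plays in step 2 therefore contribute at most $p$ times the expected regret of $\mathcal A$. Each refill costs at most $2B$. Arbitrary plays occur only if fewer than $T/N$ of the $T$ coins succeed, which has probability at most $\exp(-c_0\zeta^2\sqrt T)$. The expected regret is thus at most
$$p\,\mathcal G_1(T)+O(\gamma_T\ln^8T).$$

**Regret of the actual run.** Let $Z_0$ be the initial vector. The log-likelihood ratio of the actual run to the ideal run is $-\theta^\top Z_0+\lambda\|\theta\|^2/2$. In the actual run it is Gaussian, with mean at most $\lambda B^2/2$ and variance at most $\lambda B^2$. It exceeds $\ln(1+\zeta)$ with probability at most $\exp(-c_0\ln^2T)$.

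The actual expected regret is therefore at most $1+\zeta$ times the ideal one, plus $o(1)$. Multiply by $N$ and use $(1+\zeta)(1+2\zeta)\le1+4\zeta$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Producing a sign with a prescribed mean

We use Theorem 1 of Huber [11]. Given $a>1$ and $b\in(0,1)$, it provides a procedure that turns independent Bernoulli$(p)$ variables into a Bernoulli$(ap)$ variable. The procedure works for every unknown $p$ with $ap\le1-b$, and reads at most $9.5a/b$ inputs on average.

**Lemma 4.** For each $\zeta\in(0,1/4]$, there are $u_0>0$ and a procedure with the following property. From independent signs with mean $\tanh u$, where $|u|\le u_0$ is unknown, it produces a sign with mean $(1-\zeta)u$. It reads at least one input, and at most $1+\zeta$ inputs on average.

*Proof.* First, signs with mean $v\in[-1/4,1/4]$ can be turned into a sign with mean $2v$, using at most an absolute constant $C_1$ of inputs on average. Indeed, with $p=(1+v)/2$,
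$$\frac{1+2v}2=\frac32\Big(1-\frac43(1-p)\Big),$$
so two applications of Huber's procedure with $b=1/6$ suffice.

Fix an integer $m\ge1$ and put $u_0=1/(4m)$. Add input signs until their sum reaches $\pm m$. By the gambler's ruin formulas, the sign of the sum has mean $v=\tanh(mu)$, and the expected number of steps is at most $m^2$. A sign with mean $2v$ therefore costs at most $C_1m^2$ inputs on average.

Define $F(v)=(1-\zeta)(u-\tanh u)$, where $u=m^{-1}\operatorname{artanh}v$. On the complex disc $|v|\le3/4$ we have $|u|\le1/m$, so $F$ is analytic with $|F|\le m^{-3}$. By Cauchy's estimate,
$$F(v)=\sum_{j\ge1}b_j(2v)^j,\qquad|b_j|\le m^{-3}(2/3)^j.$$

The procedure reads one input and returns it with probability $1-\zeta$. With probability $|b_j|$, it instead returns $\operatorname{sgn}(b_j)$ times a product of $j$ fresh signs with mean $2v$. Otherwise it returns a fair sign. These probabilities are valid when $2m^{-3}\le\zeta$.

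The output has mean $(1-\zeta)\tanh u+F(v)=(1-\zeta)u$. The expected cost is at most $1+6C_1/m$, so it suffices to take $m$ large. ∎

### B.2 Simulating a private learner

**Lemma 5.** Let $\mathcal Q$ be a class of curators and let $0<r<R$. For all sufficiently small $|\mu|$, let $\nu_\mu$ be a law on $[-r,r]$ with mean $\mu$. Let $A$ be a bounded random variable, whose law does not depend on $\mu$, with $\mathbb EA^2=\sigma^{-2}$. Let $\xi$ be a sign with $\mathbb E[\xi\mid A]=A\mu$.

Suppose that, for every $Q\in\mathcal Q$ and $|c|\le B$, the response of $Q$ to $c+Y$, $Y\sim\nu_\mu$, can be generated from $(A,\xi)$ without knowing $\mu$. Then the minimax regret with curators from $\mathcal Q$ is at least $(1-o(1))\mathcal G_\sigma(T)$.

*Proof.* Fix $\zeta\in(0,1/4]$, and set
$$N=\lceil1/\zeta\rceil,\qquad w=\frac1{N\sigma^2},\qquad\bar H=\frac{\|A\|_\infty}{1-\zeta}.$$
Choose $\rho\in(0,R-r]$ so small that $\nu_\mu$ is defined for $|\mu|\le\rho$, that $\bar H\rho\le u_0$, and that $\tanh(u)/u\ge1-\zeta$ for $|u|\le\bar H\rho$.

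Let $\pi$ be a private learner with horizon $T$ and worst-case regret $\mathcal R$. We build a Gaussian learner with noise variance $1/w$ and horizon $NT$.

It first computes a pilot estimate $c$. The pilot and its failure event contribute $O(\ln T)$ to the regret, so condition on a $c$ with $\|f-c\|_\infty\le\rho$. Consider the environment whose reward at $x$ is $c(x)+Y$, where $Y\sim\nu_\mu$ and $\mu=f(x)-c(x)$. Its mean is $f(x)$, and its noise is bounded by $r+\rho\le R$. So $\pi$ has expected regret at most $\mathcal R$ in this environment.

*Simulating one round.* When $\pi$ chooses $(x,Q)$, draw $A$. If $A=0$, let $\xi$ be fair. Otherwise put $H=|A|/(1-\zeta)$.

Successive plays of $x$ give independent increments $w(y_i-c(x))\sim\mathcal N(w\mu,w)$. Join their partial sums by independent Brownian bridges of duration $w$. This gives a Brownian motion with drift $\mu$, which we run until its exit time $\tau$ from $(-H,H)$. The walk uses $\lceil\tau/w\rceil$ plays. Its exit sign has mean $\tanh(H\mu)$, and
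$$\mathbb E[\tau\mid A]=H^2\,\frac{\tanh(H\mu)}{H\mu}\in\big[(1-\zeta)H^2,\,H^2\big],$$
where the fraction equals one if $\mu=0$.

Apply Lemma 4 to independent walks, and multiply the output by $\operatorname{sgn}A$. The result is a sign $\xi$ with conditional mean $A\mu$. From it we generate the response, which has exactly the correct law.

*Counting plays.* Let $n_t$ be the number of plays used for round $t$ of $\pi$. By Wald's identity,
$$\mathbb E[n_t\mid\text{past},x_t]\le(1+\zeta)\Big(\frac N{(1-\zeta)^2}+1\Big)\le(1+C\zeta)N,$$
with $C$ absolute. All these plays together have expected regret at most $(1+C\zeta)N\mathcal R$. Stopping at the horizon $NT$ only reduces it.

If $\pi$ finishes early, the Gaussian learner plays arbitrarily. To bound the chance of this, let $\tau_t$ be the duration of the first walk in round $t$, or zero if $A=0$. Then $n_t\ge\tau_t/w$, and $\tau_t/w$ has conditional mean at least $N/(1-\zeta)$. Its conditional variance is uniformly bounded, because a walk exits in each unit of time with probability at least $\mathbb P(\mathcal N(0,1)>2\bar H)$. Chebyshev's inequality for martingales gives $\mathbb P(\sum_tn_t<NT)=O(1/T)$, so this event costs $O(1)$.

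We have shown that
$$\mathcal G_{\sigma\sqrt N}(NT)\le(1+C\zeta)N\mathcal R+O(\ln T),$$
uniformly in $\pi$. By Theorem 2 and (1), the left side is asymptotic to $N\mathcal G_\sigma(T)$. Let $T\to\infty$ and then $\zeta\to0$. ∎

### B.3 Arbitrary private curators

Let $\nu_\mu$ put mass $(1\pm\mu/r)/2$ at $\pm r$. Fix an $(\epsilon,\delta)$-LDP curator, and let $Q_\pm=Q(\cdot\mid c\pm r)$ have densities $q_\pm$ with respect to $Q_++Q_-$. We derive the decomposition of [13] explicitly, which also makes it measurable in the learner's choices.

The functions $\tilde q_\pm=\min(q_\pm,e^\epsilon q_\mp)$ have mass at least $1-\delta$, and each is at most $e^\epsilon$ times the other. Move the heavier one linearly towards $\min(\tilde q_+,\tilde q_-)$ until the masses agree. Then scale both down to mass $1-\delta$. These steps preserve the ratio bounds. Hence
$$Q_\pm=\delta E_\pm+(1-\delta)Q'_\pm$$
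for probability measures $E_\pm$ and $Q'_\pm$ with $Q'_\pm\le e^\epsilon Q'_\mp$.

Define the probability measures $M_\pm=(e^\epsilon Q'_\pm-Q'_\mp)/(e^\epsilon-1)$. Their sum is $Q'_++Q'_-$ and their difference is $(Q'_+-Q'_-)/\kappa$. The response therefore has law
$$\delta\sum_{\pm}\frac{1\pm\mu/r}2E_\pm+(1-\delta)\sum_\pm\frac{1\pm\kappa\mu/r}2M_\pm.$$

Let $A=1/r$ with probability $\delta$ and $A=\kappa/r$ otherwise, and draw the response from $E_\xi$ or $M_\xi$ accordingly. Lemma 5 applies with $\sigma^2=r^2/\omega$. Letting $r\uparrow R$ and using Lemma 1 proves the first bound.

### B.4 The Laplace curator

Define
$$h_r(z)=\begin{cases}z,&|z|\le r,\\ \operatorname{sgn}(z)(r+\mathcal L),&|z|>r.\end{cases}$$
Let $|u|\le r$. The event $|u+L|>r$ has probability $e^{-r/\mathcal L}\cosh(u/\mathcal L)$. On either side, the overshoot is exponential with mean $\mathcal L$ and variance $\mathcal L^2$. The function $h_r$ replaces this overshoot by its mean, so
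$$\mathbb Eh_r(u+L)=u,\qquad\mathbb Eh_r(u+L)^2=v_r(u):=u^2+2\mathcal L^2-\mathcal L^2e^{-r/\mathcal L}\cosh\frac u{\mathcal L}.\tag{2}$$
The function $v_r$ is even and convex on $[-r,r]$, and $v_R(R)=\sigma_{\rm L}^2$.

Fix $a\in(0,1)$. Let $\nu_0$ put mass $(1-a)/2$ at each of $\pm r$ and spread mass $a$ uniformly on $[-r,r]$. Let $l$ be the Laplace density, let $p=\nu_0*l$, and let $Z\sim p$. Convolution with $l$ inverts the operator $1-\mathcal L^2\partial^2$ on tempered distributions.

Take a smooth odd function $s$ with $s'$ compactly supported in $(-r,r)$ and $\mathbb E[Zs(Z)]=1$. Define the signed measure
$$\dot\nu=(1-\mathcal L^2\partial^2)(sp)=s\,\nu_0-\mathcal L^2(2s'p'+s''p)\,dz.$$
Since $p$ and $p'$ are bounded, $|\dot\nu|\le C\nu_0$. Also $\dot\nu*l=sp$, so $\dot\nu$ has total mass zero and first moment one. For small $|\mu|$, the measure $\nu_\mu=\nu_0+\mu\dot\nu$ is thus a law on $[-r,r]$ with mean $\mu$.

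The corresponding response, minus $c$, has density $p(1+\mu s)$. Put $A=s(Z)$. Given $(A,\xi)$, draw $Z$ from its conditional law given $A$ and return $c+\xi Z$. This has the required law because $p$ is even and $s$ is odd. Lemma 5 applies with $\sigma^{-2}=\mathbb Es(Z)^2$.

By the overshoot property, $h_r(Z)=\mathbb E[Z\mid h_r(Z)]$, and hence $\mathbb E[Zh_r(Z)]=\mathbb Eh_r(Z)^2$. Admissible functions $s$ therefore approximate $h_r/\mathbb Eh_r(Z)^2$ in $L^2(p)$. So $\sigma^2$ can be made arbitrarily close to $\mathbb Eh_r(Z)^2=\int v_r\,d\nu_0$. Let $a\downarrow0$ and $r\uparrow R$, and use Lemma 1. ∎

## Appendix C: Proof of Lemma 3

Given $j$ and $g=\kappa$, the density of $z$ takes only the values $(1\pm\kappa)/(4r)$, whose ratio is $e^\epsilon$. The case $g=1$ has probability $\delta$. This proves privacy.

Let $S_r(u)=\operatorname{sgn}\sin(\pi u/(2r))$, and suppose $|y-c|\le r$. If $W$ is uniform on $[-r,r]$, then $\mathbb ES_r(y+W-c)=(y-c)/r$. Shifting $W$ by $2r$ reverses the sign. Thus
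$$\mathbb E[S_r(z-c)\mid j,g]=g(y-c)/r.$$
Since $\mathbb Eg^2=\omega$, the functions
$$\psi=\frac{r_0\,g}{\zeta\omega}S_{r_0}(z)\mathbf 1\{j=0\},\qquad\psi_c=\frac{r_1\,g}{(1-\zeta)\omega}S_{r_1}(z-c)\mathbf 1\{j=1\}$$
have the required means, with $\rho=\zeta R$. Moreover,
$$\mathbb E\psi_c^2=\frac{(1+\zeta)^2}{1-\zeta}\sigma_*^2\le(1+2\zeta)^2\sigma_*^2.$$

For CTL, take $\psi=h_{B+R}$ and $\psi_c=h_{R+\rho}(\cdot-c)$. By (2), the means are correct and $\mathbb E\psi_c^2\le v_{R+\rho}(R+\rho)$. This bound tends to $\sigma_{\rm L}^2$ as $\rho\to0$. ∎

## Appendix D: Proof of Theorem 3

Write $K^+$ and $K^-$ for the positive and negative parts of $K$.

**Lemma 6.** Fix $\zeta\in(0,1)$, and let $\vartheta>0$ be sufficiently small in terms of $\zeta$. Suppose finitely many reals satisfy $|a_j|\le\vartheta$ and $\sum_ja_j^2\le1-\zeta$. Then
$$K(z)=\prod_j(1-a_j\partial)\frac{e^{-z^2/2}}{\sqrt{2\pi}}$$
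satisfies $\int K=1$ and $\int K^-\le\exp(-\zeta/(2\sqrt\vartheta))$.

*Proof.* Integration by parts gives
$$M(s):=\int e^{sz}K(z)\,dz=e^{s^2/2}\prod_j(1+a_js),$$
so $\int K=1$. Put $S=\sum_ja_j$, $v=1-\sum_ja_j^2\in[\zeta,1]$ and $U=\vartheta^{-1/4}$. For complex $|s|\le2U$, expanding the logarithm gives
$$M(s)=\exp\big(Ss+vs^2/2+E(s)\big),\qquad|E(s)|\le\sum_j|a_js|^3\le8\vartheta^{1/4}.\tag{3}$$
For real $|u|\le U$ and all real $t$,
$$\frac{|M(u+it)|}{M(u)}\le\exp\Big(-\frac{t^2}2+\frac{t^2}2\sum_j\frac{a_j^2}{(1+a_ju)^2}\Big)\le e^{-\zeta t^2/4}.\tag{4}$$
By Fourier inversion,
$$K(z)=\frac{e^{-uz}M(u)}{2\pi}\int e^{-itz}\frac{M(u+it)}{M(u)}\,dt.$$

If $|z-S|\le vU$, choose $u=(z-S)/v$. By (3), the integrand equals $e^{-vt^2/2}(1+O(\vartheta^{1/4}))$ on $|t|\le U$. By (4), the rest of the integral tends to zero uniformly as $\vartheta\to0$. Hence $K(z)>0$.

If $|z-S|>vU$, choose $u=U\operatorname{sgn}(z-S)$. Then (3) and (4) give $|K(z)|\le C\exp(-U|z-S|+vU^2/2)$. The integral of this bound over the region is $2CU^{-1}e^{-vU^2/2}$, which proves the claim. ∎

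**Lemma 7.** Fix $b,\sigma>0$ and $\zeta\in(0,1/4]$. Suppose $X_1,\dots,X_N$ satisfy
$$|X_i|\le b,\qquad\mathbb E[X_i\mid X_{<i}]=\mu,\qquad\mathbb E[X_i^2\mid X_{<i}]\le\sigma^2.$$
Apply steps 2 and 3 of Algorithm 1 with $a_i=X_i/D$. For large $N$, the law of $DZ/\Lambda$ is within $\exp(-c_0N^{1/4})$ of $\mathcal N(\mu,\tilde\sigma^2/N)$ in total variation. The constants depend only on $b,\sigma,\zeta$.

*Proof.* Put $X_i=\mu$ for $i>N$, and $\bar a=\mu/D$. Write $n=n(\Lambda)$ for an independent unit-rate Poisson process $n(t)$. For every complex $s$, the process
$$e^{-s\bar at}\prod_{i\le n(t)}(1+sa_i)$$
is a martingale. On $[0,\Lambda]$ it is dominated by a constant multiple of the integrable variable $(1+|s|b/D)^n$.

Let $\tau$ be the first time at which $\sum_{i\le n(t)}X_i^2>(1+\zeta)\sigma^2N$, capped at $\Lambda$. For large $N$,
$$\sum_{i\le n(\tau)}a_i^2\le\frac{(1+\zeta)\sigma^2N+b^2}{(1+3\zeta)\sigma^2N}\le1-\zeta.$$
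Let $K_*$ be the function of Lemma 6 built from $a_1,\dots,a_{n(\tau)}$, translated by $\bar a(\Lambda-\tau)$. That lemma, with $\vartheta=b/D$, gives $\int K_*^-\le\exp(-c_0N^{1/4})$ for every outcome.

Optional stopping gives
$$\mathbb E\int e^{sz}K_*(z)\,dz=e^{s^2/2+s\bar a\Lambda}.$$
Taking $s$ imaginary shows that $\mathbb EK_*$ is the density of $\mathcal N(\bar a\Lambda,1)$. Also, the density $K_*^+/\int K_*^+$ is within $2\int K_*^-$ of $K_*$ in $L^1$.

Finally, $K=K_*$ unless $n>N$ or $\sum_{i\le N}X_i^2>(1+\zeta)\sigma^2N$. By the Poisson tail bound and Azuma's inequality, these events have total probability at most $2e^{-c_0N}$. So $Z$ is within the claimed distance of $\mathcal N(\bar a\Lambda,1)$. Multiply by $D/\Lambda=\tilde\sigma/\sqrt N$. ∎

*Proof of Theorem 3.* The pilot and its failure event cost $O(\ln T)$. On success, every reward at $x$ satisfies $|y-c(x)|\le R+\rho$. Given the past, Lemma 7 then applies to each block, with $\mu=f(x)-c(x)$ and error at most $T^{-3}$ for large $T$.

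The transcript of $\mathcal A$ is therefore within $T^{-2}$ of its Gaussian law in total variation. By Theorem 2, (1) and Lemma 1,
$$\mathbb ER_T\le N\big(\mathcal G_{\tilde\sigma/\sqrt N}(\lceil T/N\rceil)+1\big)+O(\ln T)\le\Big(\frac{\tilde\sigma}\sigma+o(1)\Big)\mathcal G_\sigma(T).$$
Let the algorithm's parameter $\zeta$ tend to zero, keeping the curator fixed. The statement for CTC follows from Lemmas 1 and 3. ∎

## Appendix E: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Theorems 1 and 3, with Lemmas 1 and 3, give $\mathcal R_{\epsilon,\delta}\sim\mathcal G_{\sigma_*}$ and $\mathcal R_{\rm CTL}\sim\mathcal G_{\sigma_{\rm L}}$. The case $\delta=1$ gives $\mathcal R_{\rm np}\sim\mathcal G_R$.

Put $g_\sigma(t)=\sigma^{-2}\mathcal G_\sigma(\lceil\sigma^2t\rceil)$. Theorem 2 and (1) give $g_\sigma\sim g_{\sigma/\sqrt N}$ for every fixed positive integer $N$. Hence $g_\sigma\sim g_{\sigma'}$ whenever $\sigma^2/\sigma'^2$ is rational. For $a\ge1$, Lemma 1 gives
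$$a^{-2}g_\sigma\le g_{a\sigma}\le(a+o(1))g_\sigma,$$
so the equivalence extends to all $\sigma,\sigma'>0$. Take $\sigma'=R$ and $t=T/\sigma^2$, with $\sigma=\sigma_*$ or $\sigma=\sigma_{\rm L}$. ∎

*Proof of Corollary 2.* The bound on the limit superior follows from $P\sim\mathcal G_{\sigma_*}/\mathcal G_R$ and Lemma 1. For real $t>0$, put $\Gamma(t)=\mathcal G_R(\lceil t\rceil)/\sqrt t$. By Corollary 1 and Lemma 1,
$$P(\lceil t\rceil)\sim\omega^{-1/2}\,\Gamma(\omega t)/\Gamma(t).\tag{5}$$

On a finite domain, $\mathcal G_R(T)=\Theta(\sqrt T)$ and $\gamma_T=O(\ln T)$ [19]. It suffices to show that $\Gamma$ converges. Lemma 1 gives $\sqrt N\mathcal G_R(T)\le N\mathcal G_{R/\sqrt N}(T)$. By Theorem 2, for each fixed $N$,
$$\Gamma(NT)\ge\Gamma(T)-O(\ln^{-2}T).$$
Fix an integer $m\ge2$. The errors are summable along doublings, so
$$\Gamma(2^jNT_0)\ge\Gamma(T_0)-O(1/\ln T_0)$$
uniformly in $j\ge0$ and $m\le N<2m$. Every large $t$ lies in $[T',(1+1/m)T']$ for some such $T'=2^jNT_0$. By monotonicity of $\mathcal G_R$,
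$$\liminf\Gamma\ge(1+1/m)^{-1/2}\limsup\Gamma.$$
Letting $m\to\infty$ proves convergence.

For part 2, let $F(s)=\ln\Gamma(e^s)=(\alpha-\frac12)s+o(s)$ and $b=\ln(1/\omega)$. Integrating the logarithm of (5) and telescoping gives
$$\int_0^S\ln P(\lceil e^s\rceil)\,ds=\frac{bS}2-\int_{S-b}^SF(s)\,ds+o(S)=(1-\alpha)bS+o(S).$$
Since $\ln P$ is bounded, the left side at $S=\ln T$ differs from $\sum_{t\le T}t^{-1}\ln P(t)$ by $O(1)$. ∎
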